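\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{discussion}[1]{\par\medskip\noindent\textit{#1.}\ }{\par\medskip}

\newcommand{\Cch}{C_{\mathrm{ch}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eL}{\epsilon_L}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\polylog}{polylog}

\title{Remote Inference with a Fully Noisy Receiver:\\ The Gate Cost of Approaching the Shannon Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
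The Shannon limit for remote inference is computed as if the receiver's logic never failed. We ask how many gates per source sample are needed to come within $\Delta$ of that limit when the receiver is a Boolean circuit of fan-in $K$ in which every gate flips with probability $\delta\in(0,\frac12)$. The transmitter is reliable, channel outputs enter the circuit sample by sample, and each output bit is read as the majority of a set of gates. For a Gaussian source and a Gaussian channel whose outputs are presented by their binary digits, the answer is $\Theta(\log^2(1/\Delta))$ whenever $K\ge3$ and $\delta$ is below the threshold for noisy majority formulas. The converse holds for all $K$ and $\delta$ and requires $(1-o(1))\,n\log^2(1/\Delta)/(4KB_\delta)$ gates, where $n$ is the number of channel uses per sample and $B_\delta=-\log(2\sqrt{\delta(1-\delta)})$. For each fixed $\delta$, this constant is attained up to a factor that tends to one as $K\to\infty$. With reliable gates, $\log^{3/2+o(1)}(1/\Delta)$ gates suffice, so gate noise changes the order of growth. For finite sources and channels in which a positive channel capacity limits the distortion, the cost below the same threshold is $\log^{1+o(1)}(1/\Delta)$. No protected decoder or control logic is used. Near the Shannon limit, this supplies the achievability theory for noisy logic that Liu, Ma, and Tafazolli left open, together with the stronger converse needed to match it.
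\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} receiver that operates near the Shannon limit has to decode long codes, and it can afford to lose almost no information while doing so. Both requirements are in doubt when its gates fail at a fixed rate. Liu, Ma, and Tafazolli~\cite{LMT} posed this problem for remote inference, with budgets of $n$ channel uses and $m$ unreliable operations per source sample. For a receiver made entirely of gates that flip with probability $\delta$, their converse states that distortion $D$ requires
\begin{equation}
R_{X|Y}(D)\le\min\{n\Cch,\ m(1-h_2(\delta))\},
\label{eq:old}
\end{equation}
with a further term that decays with depth when the noise is large. Their achievability theorems assume reliable decoding and control. They leave open a matching result when these too are noisy.

\paragraph{The missing law}
The right side of \eqref{eq:old} stops depending on $m$ once $m$ exceeds a constant. It does not say whether any finite budget reaches the Shannon limit $D^\star$, or how fast the distortion approaches $D^\star$ as gates are added. For the Gaussian benchmark of~\cite{LMT}, in the model described next and below a noise threshold, we show that the excess distortion is $2^{-\Theta(\sqrt m)}$.

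\paragraph{Problem setup and questions}
An encoder observes $Y^T$ and uses a memoryless channel $nT$ times. A circuit of $mT$ noisy Boolean gates, each of fan-in at most $K$, must estimate the latent sequence $X^T$. Let $m^\star(\Delta)$ be the least budget that permits distortion $D^\star+\Delta$, over all codes, circuits, and blocklengths. We ask (i) how $m^\star(\Delta)$ grows as $\Delta\to0$, (ii) whether gate noise changes that growth, and (iii) which part of the receiver consumes the budget.

\paragraph{Scope of the results}
The encoder is reliable and its complexity is unrestricted. The circuit reads each channel output in a fixed binary format. This is stricter than the input convention of~\cite{LMT}, which allows any function of the received block and so would let the code be decoded before the circuit begins. In the Gaussian case the format is the ordinary binary expansion, and the quadratic law depends on that choice. Since the last gate on any path can fail, we follow von Neumann~\cite{vN} and read each output bit by majority. The converses allow an arbitrary readout. The matching bounds are asymptotic in $\Delta$ and do not determine the optimal distortion at a given finite $m$.

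\subsection{Related Work and Positioning}

\paragraph{Faulty decoding and the cost of approaching capacity}
Varshney~\cite{Varshney} analyzed LDPC decoders with faulty message passing. Yang, Grover, and Kar~\cite{YGK} computed linear maps with all components noisy. Decoding costs that diverge near capacity are known for parity-check density~\cite{SU} and in VLSI models~\cite{GWS,BK}. Our converses count gates in arbitrary circuits, without restrictions on layout or on the code. We know of no earlier matching bounds on this count as a function of the gap.

\paragraph{Noisy circuits and coded computation}
Logarithmic redundancy suffices for reliable computation~\cite{vN,Pippenger}. It is sometimes necessary because inputs must be read many times~\cite{DO,GG}, and our converses adapt that idea to mutual information. The noise threshold we use is due to Hajek and Weller~\cite{HW} and Evans and Schulman~\cite{ES}. Computing on Reed--Solomon codewords at polylogarithmic overhead is due to Spielman~\cite{Spielman}. Our version borrows packing, degree reduction, and a consistency check from secure multiparty computation~\cite{FY,BH,DIK}.

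\paragraph{Polar codes}
We use polarization~\cite{Arikan,ArikanSource}, its applications to lossy compression and asymmetric channels~\cite{KU,HY}, and discrete Gaussian inputs as in polar lattices~\cite{LYLW}. The closest complexity result is that of Wang and Duursma~\cite{WD}, who prune the polar transform to a doubly logarithmic number of real operations per bit on reliable hardware. We adopt their pruning and count Boolean gates. Mismatched polar decoding was studied by Alsan and Telatar~\cite{AT}.

\subsection{Contributions}

\paragraph{Converses}
For all $K$ and $0<\delta<\frac12$, Theorem~\ref{thm:convG} gives, in the Gaussian model,
\begin{equation}
m^\star(\Delta)\ge(1-o(1))\,\frac{n\log^2(1/\Delta)}{4KB_\delta},
\qquad B_\delta\triangleq-\log\big(2\sqrt{\delta(1-\delta)}\big).
\label{eq:glance}
\end{equation}
Theorem~\ref{thm:convF} gives $m^\star(\Delta)=\Omega(\log(1/\Delta))$ in the nondegenerate finite-alphabet model. In neither model does a finite budget attain $D^\star$.

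\paragraph{Achievability under the same closure}
For $K\ge3$ and $\delta$ below a threshold $\delta_K$, Theorem~\ref{thm:ach} matches the order of \eqref{eq:glance}. Here $\delta_3=\frac16$ and $\delta_K\to\frac12$. The constant is matched as $K\to\infty$. For finite alphabets the upper bound is $\log(1/\Delta)$ times a power of $\log\log(1/\Delta)$.

\paragraph{Two ingredients}
The sharp constant rests on two constructions. Lemma~\ref{lem:count} moves counts of noisy observations into coded storage, with arbitrarily small loss of error exponent and, for large $K$, arbitrarily small relative cost. Lemma~\ref{lem:robust} decodes from imperfectly read samples and loses only their mean-square reading error, up to logarithmic factors.

\subsection{Paper Outline}
Section~\ref{sec:model} gives the model and Section~\ref{sec:conv} the converses. Section~\ref{sec:codes} constructs the codes, Section~\ref{sec:noisy} constructs the noisy circuits, and Section~\ref{sec:ach} combines them. Section~\ref{sec:ex} gives examples. The appendices contain two auxiliary calculations.

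\section{Model and Receiver Closure}
\label{sec:model}

\subsection{Notation and Conventions}
Logarithms and divergences are in base two, and $h_2$ is the binary entropy function. Unless stated otherwise, constants may depend on the source, the channel, $n$, $K$, and $\delta$.

The constructions use a large integer $L$, which will be $(1+o(1))\log(1/\Delta)$. We write $\tO(f)$ for $f\cdot(\log L)^{O(1)}$. The symbol $\eL$ denotes a quantity bounded by $2^{-L}L^{O(1)}$, not necessarily the same at each occurrence. A quantity is \emph{negligible} if it is $2^{-\omega(L)}$. Negligible probabilities survive union bounds over $2^{O(L)}$ events.

\subsection{Source, Channel, and Task Demand}
The pairs $(X_t,Y_t)$ are i.i.d. The encoder, which may be randomized, maps $Y^T$ to channel inputs $S^{nT}$, where $n$ is a fixed positive integer. A memoryless channel of capacity $\Cch$ produces $R^{nT}$. The distortion is $D=\frac1T\sum_t\E\,d(X_t,\hat X_t)$. Let $D_{X|Y}(\cdot)$ be the indirect distortion--rate function~\cite{Berger}, and put $D^\star=D_{X|Y}(n\Cch)$. We treat two models.

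\begin{itemize}
\item \textbf{(G) Gaussian model.} The source is $X\sim\mathcal N(0,\sigma_x^2)$, the observation $Y$ is $X$ plus independent centered Gaussian noise, and $d$ is squared error. The channel adds $\mathcal N(0,1)$ noise and has average power constraint $\rho>0$, so $\Cch=\frac12\log(1+\rho)$. With $\tilde X=\E[X|Y]$ and $\sigma^2=\mathrm{Var}(\tilde X)>0$, we have $D_{X|Y}(r)=\sigma_x^2-\sigma^2+\sigma^22^{-2r}$.
\item \textbf{(F) Finite model.} All alphabets are finite, $d$ is finite, $\Cch>0$, and $D^\star>\inf_rD_{X|Y}(r)$.
\end{itemize}

Every scheme satisfies $D\ge D_{X|Y}\big(\frac1TI(Y^T;\hat X^T)\big)$; see~\cite{Berger,LMT}. By convexity, both models have constants $c_1,c_2>0$ such that
\begin{equation}
c_1x\le D_{X|Y}(n\Cch-x)-D^\star\le c_2x,\qquad 0\le x\le n\Cch.
\label{eq:slope}
\end{equation}

\subsection{Fully Noisy Receiver and Compute Budget}

\begin{definition}[Fully noisy receiver]
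A receiver with budget $m$ is an acyclic circuit of at most $mT$ gates. Each gate computes a Boolean function of at most $K$ inputs, and its output is flipped independently with probability $\delta\in(0,\frac12)$. Fan-out is unrestricted.

In model (F), the circuit inputs are the bits of a fixed binary label of each $R_\ell$. In model (G), they are the sign of each $R_\ell$ and its digits $\lfloor2^jR_\ell\rfloor\bmod2$, $j\in\mathbb Z$. Each $\hat X_t$ is specified by finitely many bits, as a label in (F) and as a fixed-point number in (G). Each such bit is the majority of a designated set of gate outputs.

We let $m^\star(\Delta)$ be the infimum of the budgets for which some $T$, encoder, and receiver give $D\le D^\star+\Delta$.
\end{definition}

For odd $K\ge3$, define $\delta_K$ by
\[
(1-2\delta_K)\,K\binom{K-1}{(K-1)/2}2^{1-K}=1,
\]
and put $\delta_{K+1}=\delta_K$.

\section{Converses Under the Noisy-Logic Closure}
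\label{sec:conv}

In this section $K$ and $\delta$ are arbitrary, and $\hat X^T$ may be any function of all the gate outputs. Put $M=Km/n$, which bounds the average number of gate inputs attached to a channel output.

\begin{theorem}[Finite-alphabet converse]
\label{thm:convF}
In model (F), there is $c>0$ such that every scheme satisfies $D-D^\star\ge c\,(2\delta)^{M}$.
\end{theorem}

\begin{proof}
Realize the noise by declaring each gate dead with probability $2\delta$ and letting a dead gate output a fair coin. If $d_\ell$ gates read bits of $R_\ell$, all of them are dead with probability $(2\delta)^{d_\ell}$. The set of dead gates is independent of the source and channel. Given this set, $\hat X^T$ depends only on channel outputs read by a live gate and on independent coins. By memorylessness and Jensen's inequality,
\[
I(Y^T;\hat X^T)\le\Cch\sum_\ell\big(1-(2\delta)^{d_\ell}\big)\le nT\Cch\big(1-(2\delta)^M\big).
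\]
Now apply \eqref{eq:slope}.
\end{proof}

\begin{theorem}[Gaussian converse]
\label{thm:convG}
In model (G), there is $c>0$ such that every scheme satisfies
\[
D-D^\star\ge c\,(M+2)^{-3}\,2^{-2\sqrt{B_\delta(M+1)}}.
\]
In particular, \eqref{eq:glance} holds.
\end{theorem}

\begin{proof}
\emph{(Poorly read digits)}
By Markov's inequality, at least $nT/(M+1)$ channel outputs have at most $M+1$ gate inputs attached. A greedy choice among them gives a set $\mathcal I$ of size at least $nT/(K(M+1)^2)$ such that no gate reads two members of $\mathcal I$.

Fix $\ell\in\mathcal I$, and let $d_j$ gates read digit $j$ of $R_\ell$. Let $x=\min_{j\ge1}(2j+B_\delta d_j)$, and call a minimizing digit \emph{hidden}. Then
\[
B_\delta(M+1)\ge\sum_{j\ge1}(x-2j)_+\ge\frac{(x-2)^2}{4},
\qquad\text{so}\qquad x\le2+2\sqrt{B_\delta(M+1)}.
\]

\emph{(A memoryless genie)}
For $\ell\notin\mathcal I$ let $O_\ell=R_\ell$. For $\ell\in\mathcal I$ with hidden digit $j$, let $O_\ell$ consist of all other bits of $R_\ell$ and $d_j$ independent $\mathrm{BSC}(\delta)$ copies of digit $j$.

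The circuit can be simulated from $O^{nT}$, gate by gate. Indeed, a gate reads at most one hidden digit. Given its other inputs, it computes a constant, that digit, or its negation, and in the last two cases a fresh noisy copy simulates it.

Let $\bar P=\mathcal N(0,1+\rho)$, and let $\bar P_{O_\ell}$ be the law of $O_\ell$ when $R_\ell\sim\bar P$. Then
\begin{equation}
I(Y^T;\hat X^T)\le\sum_\ell I(S_\ell;O_\ell)\le\sum_\ell\E\,\KL\big(P_{O_\ell|S_\ell}\,\|\,\bar P_{O_\ell}\big).
\label{eq:dual}
\end{equation}
Given $S_\ell=s$, the divergence for $\ell\notin\mathcal I$ is
\[
\KL\big(\mathcal N(s,1)\,\|\,\bar P\big)=\Cch+\frac{(s^2-\rho)\log e}{2(1+\rho)}.
\]
For $\ell\in\mathcal I$, the chain rule subtracts from this the expected divergence between the two posteriors of the hidden digit given $O_\ell$.

\emph{(Loss at a hidden digit)}
We bound the subtracted term uniformly in $s$. Write $d=d_j$. Whatever the value of $R_\ell$, the numbers of zeros and ones among the $d$ copies differ by at most one with probability at least
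\[
\binom d{\lfloor d/2\rfloor}\big(\delta(1-\delta)\big)^{d/2}\ge\frac{2^{-B_\delta d}}{d+1}.
\]
On this event the copies add the same bounded amount to both log-odds.

The other bits confine $R_\ell$ to two points $\bar r\pm2^{-j-1}$. The natural log-odds of the upper point are $-2^{-j}(\bar r-s)$ under $\mathcal N(s,1)$ and $-2^{-j}\bar r/(1+\rho)$ under $\bar P$. They differ by
\[
2^{-j}\frac{\rho}{1+\rho}\,|\bar r-s'|,\qquad s'=\frac{(1+\rho)s}{\rho}.
\]
With a fixed positive probability, $R_\ell$ is at distance between $1$ and $2$ from $s$, on the side away from $s'$. Then $|\bar r-s|\le3$ and $|\bar r-s'|\ge\frac12$.

When both events occur, the first log-odds is bounded and the second differs from it by $\Omega(2^{-j})$. By Pinsker's inequality the two posteriors have divergence $\Omega(4^{-j})$. The subtracted term is therefore $\Omega(2^{-x}/(M+2))$. Summing in \eqref{eq:dual}, and using the power constraint and \eqref{eq:slope}, proves the theorem.
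\end{proof}

\begin{discussion}{Interpretation}
Losing digit $j$ costs about $4^{-j}$ bits. For a gap of $2^{-L}$, that digit must be read with error probability about $2^{-(L-2j)}$. These exponents sum to about $L^2/4$, and one gate contributes at most $B_\delta$ to each of $K$ digits. The next three sections show that, for large $K$, the rest of the receiver adds only a small fraction to this cost.
\end{discussion}

\section{Near-Optimal Codes with Small Decoding Circuits}
\label{sec:codes}

All gates in this section are reliable and have fan-in two. We use the fact that $P$-bit floating-point arithmetic, including $\exp$ and $\cos$ on arguments of magnitude $P^{O(1)}$, has circuits of size $P\polylog P$~\cite{Brent,PF}.

\subsection{A Pruned Transform}
Let $(A,R)$ be a random pair whose \emph{label} $A$ lies in $\{0,1\}^b$, with $b=O(\log L)$. A \emph{block} consists of $N$ i.i.d.\ copies $(A_\ell,R_\ell)$.

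\begin{definition}[Metric]
A \emph{metric of cost $\kappa$} is a conditional law $Q(a|o)$ on labels, given an observation $o$, with the following property. For each bit of $a$, its probability given $o$ and the earlier bits is a number in $(0,1)$ with $O(L)$ binary digits. These numbers are computed by circuits of total size $\kappa$.
\end{definition}

\begin{lemma}[Pruned polarization]
\label{lem:polar}
There is $N=2^{O(L)}$, depending only on $L$ and at least $4^L$, for which the following holds. For each such pair there is an invertible linear map $A^N\mapsto U\in\{0,1\}^{bN}$, computed by $\tO(N)$ gates, and a partition $\cF,\cM,\cD,\cJ$ of its coordinates, such that:
\begin{enumerate}
\item[(i)] $|\cJ|\le2^{-L}N$. Up to negligible errors, the pair
\[
\big(H(U_i|U^{i-1}),\ H(U_i|U^{i-1},R^N)\big)
\]
equals $(1,1)$ on $\cF$, $(1,0)$ on $\cM$, and $(0,0)$ on $\cD$.
\item[(ii)] For any metric of cost $\kappa$, a circuit of size $N(\kappa+\tO(L))$ takes $o^N$ and then $U_1,U_2,\dots$ in turn. Before taking $U_i$, it outputs the odds of $U_i$ given $U^{i-1}$ under the law $\prod_\ell Q(a_\ell|o_\ell)$, within a factor of two. At the end it outputs $A^N$.
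\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=2^h$. We grow one binary tree for each of the $b$ label bits. A node holds a sequence of i.i.d.\ bits with side information. The root holds the $N$ copies of its label bit, and its side information is the earlier label bits, either with or without $R$.

To split a node, group its bits in pairs $(V_1,V_2)$. The first child holds the bits $V_1\oplus V_2$, with the side information of both members. The second holds the bits $V_2$, with $V_1\oplus V_2$ as further side information.

Let $Z=2\,\E\sqrt{P(0|\text{side})P(1|\text{side})}$ be the Bhattacharyya parameter of a node. Call the node \emph{settled} if $\min\{Z^2,1-Z^2\}\le2^{-L^2}$ both with and without $R$. Appendix~\ref{app:polar} gives an absolute constant $c$ such that, in the complete tree,
\begin{equation}
\text{at most a fraction $2^{-s/c}$ of the nodes at depth $s\ge c\log L$ are unsettled.}
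\label{eq:speed}
\end{equation}

Split exactly the unsettled nodes of depth less than $h$. Let $U$ list the bits in the leaves, tree by tree, with first children before second children. Let $\cJ$ contain the bits in unsettled leaves. By \eqref{eq:speed}, some $h=O(L)$ with $h\ge2L$ gives $|\cJ|\le2^{-L}N$. Also by \eqref{eq:speed}, all nodes together hold $O(bN\log L)$ bits, which bounds the cost of the transform and its inverse.

The conditional entropy of $U_i$ is that of its leaf. It lies between $Z^2$ and $\log(1+Z)$~\cite{ArikanSource}, and conditioning on $R$ cannot increase it. This proves (i).

For (ii), keep two unnormalized weights for each bit of each node. From weights $p,p'$ for $V_1,V_2$, the first child gets $u\mapsto\sum_vp(u\oplus v)p'(v)$. Once $u$ is known, the second gets $v\mapsto p(u\oplus v)p'(v)$. Only positive numbers are added and multiplied. With $P$-bit mantissas, the error in the logarithm of a weight therefore at most doubles at each level, plus $O(2^{-P})$. Thus $P=h+O(1)$ suffices. The exponents have magnitude $O(L2^h)$ and also fit in $O(L)$ bits. Each of the $O(bN\log L)$ operations costs $\tO(L)$ gates.
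\end{proof}

By the chain rule, (i) gives
\begin{equation}
\big||\cM|-N\,I(A;R)\big|\le\eL N,\qquad bN-|\cD|\le N\,H(A)+\eL N.
\label{eq:sizes}
\end{equation}
With Pinsker's inequality, it also gives two facts that hold up to negligible total variation:
\begin{equation}\text{$U_\cF$ is uniform and independent of $R^N$,}\qquad\text{$U_{\cF\cup\cM}$ is uniform.}
\label{eq:unif}
\end{equation}

\subsection{Decoding from Imperfectly Read Samples}
The low-order digits delivered to the decoder will often be wrong, and their error law will depend on the noisy circuit that reads them. The next lemma needs only an average bound on the resulting mismatch. A \emph{frame} consists of $N$ independent blocks.

\begin{lemma}[Decoding with an inexact metric]
\label{lem:robust}
Suppose each block of a frame is observed as $O^N$, drawn from its $R^N$ by independent uses of one kernel. The kernel belongs to a known list of $L^{O(1)}$ kernels, each of which satisfies
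\begin{equation}
\frac1N\sum_\ell\E\,\KL\big(P_{A|R}(\cdot|R_\ell)\,\|\,Q(\cdot|O_\ell)\big)\le\eL
\label{eq:mismatch}
\end{equation}
for a fixed metric of cost $\kappa$.

Then there are a function $\Xi$ of the frame's labels, of length $\eL N^2$, and a circuit of size $N^2(\kappa+\tO(L))$ with the following property. From the observations, $\Xi$, and each block's $U_\cF$, the circuit recovers all labels and all $U$ with negligible error probability. The circuit is the same for every kernel on the list. It uses at most $bN^2$ independent random bits, whose biases may depend on the kernel.

The same holds without observations, with $U_{\cF\cup\cM}$ in place of $U_\cF$, if $\KL(P_A\|Q)\le\eL$.
\end{lemma}

\begin{proof}
We prove the first statement. For the second, replace $R$ by a constant and $\cM\cup\cD$ by $\cD$.

\emph{(Few decisions are wrong)}
Put $\Lambda_i=\E[-\log Q(U_i|U^{i-1},O^N)]$, where $Q$ denotes the product law in Lemma~\ref{lem:polar}(ii). Since $A^N\to R^N\to O^N$ is a Markov chain, $\Lambda_i\ge H(U_i|U^{i-1},R^N)$ for every $i$. The chain rule and \eqref{eq:mismatch} give
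\[
\sum_i\Lambda_i\le N\,H(A|R)+\eL N.
\]
Subtracting the lower bounds for $i\notin\cM\cup\cD$ leaves $\sum_{i\in\cM\cup\cD}\Lambda_i\le\eL N$.

Guess $U_i$ from the approximate odds, using the true $U^{i-1}$. A wrong guess implies that the true bit has $Q$-probability at most $\frac23$. Hence
\begin{equation}
\Pr(\text{guess $i$ is wrong})\le2\Lambda_i.
\label{eq:guess}
\end{equation}
For $i\in\cM\cup\cD$, take the largest of these error probabilities over the list, round it up to a positive multiple of $2^{-L}$, and cap it at $\frac12$. Call the result $e_i$. Then $\sum_ie_i\le\eL N$, and so $\sum_ih_2(e_i)\le\eL N$.

\emph{(Correction across blocks)}
For fixed $i$, the errors are i.i.d.\ across the $N$ blocks. Adding suitably biased independent bits to the guesses makes them i.i.d.\ $\mathrm{Bern}(e_i)$.

Apply Lemma~\ref{lem:polar} to a $\mathrm{Bern}(e_i)$ label, with constant side information and the exact metric. Let $H_i$ be the linear map onto the coordinates outside its set $\cD$. By \eqref{eq:sizes}, $H_i$ has at most $Nh_2(e_i)+\eL N$ outputs. By \eqref{eq:guess} applied to this label, a circuit of size $N\tO(L)$ recovers a $\mathrm{Bern}(e_i)$ sequence from its image under $H_i$ with negligible error probability.

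Let $\Xi$ contain every block's $U_\cJ$ and, for each $i\in\cM\cup\cD$, the image under $H_i$ of the $N$ true values of $U_i$. Its length is $\eL N^2$. The circuit processes $i=1,2,\dots$ in all blocks together. At $i\in\cM\cup\cD$, it forms the guesses, obtains the image of their error vector by linearity, and corrects them. A union bound over $i$ completes the proof.
\end{proof}

\subsection{Gaussian Labels}
Put $J=\lceil\log L\rceil$, $\eta=2^{-J}$, and $b=2J+1$. Let $v,\tau$ range over a fixed compact subset of $(0,\infty)$. Let $S\in\eta\mathbb Z$ have probabilities proportional to $e^{-s^2/(2v)}$, and let $R$ be $S$ plus independent $\mathcal N(0,\tau)$ noise. Define $A=S/\eta\bmod2^b$, with its bits ordered from the least significant. Let $s(A)$ be the point of $\eta\mathbb Z\cap[-2^J,2^J)$ with label $A$.

\begin{lemma}[Discrete Gaussian labels]
\label{lem:gauss}
\leavevmode
\begin{enumerate}
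\item[(i)] The ratio of the density of $R$ to that of $\mathcal N(0,v+\tau)$ is uniformly within a negligible amount of one. Up to negligible errors, $\E S^2=v$, $\E(R-s(A))^2=\tau$, and $I(A;R)=\frac12\log(1+v/\tau)$.
\item[(ii)] There is a metric of cost $\tO(L^{3/2})$ such that, for every real $r$ and every $\hat r\in[-2^J,2^J)$ with $L$ fractional digits,
\[
\KL\big(P_{A|R}(\cdot|r)\,\|\,Q(\cdot|\hat r)\big)\le O\big((r-\hat r)^2\big)+\eL.
\]
There is also a metric of this cost, without observations, with $\KL(P_A\|Q)\le\eL$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:gauss}.

\section{Computing and Reading with Noisy Gates}
\label{sec:noisy}

From now on $K\ge3$ and $\delta<\delta_K$. Let $K_0\le K$ be the least odd integer $K_0\ge3$ with $\delta<\delta_{K_0}$. Lemmas~\ref{lem:bundle} and~\ref{lem:ops} use only fan-in $K_0$, so their constants depend only on $\delta$.

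\subsection{Bundles and Coded Batches}
A \emph{bundle} is a set of an odd number of wires, and its value is their majority. A single wire counts as a bundle.

\begin{lemma}[Multiplexing]
\label{lem:bundle}
There is $\gamma_0>0$ with the following property. Let $w$ be odd. A reliable circuit of size $s$, with inputs given in bundles of size at most $w$, can be simulated by $s\,w^{O(1)}$ noisy gates with outputs in bundles of size $w$. For every value of the input wires, except with probability $s\,e^{-2\gamma_0^2w}$, at most a fraction $\frac12-\gamma_0$ of each output bundle is wrong.
\end{lemma}

\begin{proof}
We first recall the construction of noisy formulas~\cite{HW,ES}. A noisy majority of $K_0$ independent copies maps error probability $p$ to
\[
\varphi(p)=\delta+(1-2\delta)\Pr\big(\mathrm{Bin}(K_0,p)>K_0/2\big).
\]
On $[0,\frac12]$ this map is increasing and strictly convex, with $\varphi(\frac12)=\frac12$ and $\varphi'(\frac12)>1$. Its iterates thus converge, uniformly on compact subsets of $[0,\frac12)$, to a fixed point $p^*<\frac12$.

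Suppose three independent signals each have error probability $p^*$, and put $e=1-2p^*$. Their noisy majority has correlation at least $(1-2\delta)(e+e^3)/2>0$ with the correct majority. By continuity, the correlation stays bounded away from zero for error probabilities in a small neighborhood of $p^*$. A constant number of iterations of $\varphi$ then returns the error probability to that neighborhood. Literals and constants enter it in the same way.

AND and OR are majorities with a constant input. So a formula of depth $d$ has a noisy version of size $2^{O(d)}$ whose error probability is at most $\frac12-2\gamma_0$.

Majority has formulas of logarithmic depth. Replace each gate of the given circuit by $w$ disjoint noisy formulas, each computing that gate's function of the values of its input bundles. Hoeffding's inequality and a union bound finish the proof.
\end{proof}

Let $q$ be a large power of two. A \emph{processor} is a circuit of size at most $q^4$, simulated by Lemma~\ref{lem:bundle} with $w=O(\log q)$ so that it fails with probability at most $q^{-64}$. A \emph{round} consists of $q$ disjoint processors that read earlier wires. More than $q/32$ of them fail with probability at most $2^qq^{-2q}\le q^{-q}$. The output bundles of a failed processor still have definite values, and these are the same for all readers.

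\begin{definition}[Batch]
Put $k=q/4$, and index the rows and columns of a $k\times k$ array by $k$ fixed elements of $\mathbb F_q$. Let $f_u$ be the polynomial of degree less than $k$ that interpolates row $u$. The \emph{$q$-batch} encoding the array has $q$ positions, and position $i\in\mathbb F_q$ stores $(f_u(i))_u$ in bundles. The word $(f_u(i))_i$ is a \emph{register}. A batch is \emph{good} if it agrees at all but $q/16$ positions with the encoding of a binary array. It then \emph{holds} that array, whose $k^2$ entries we call \emph{lanes}.
\end{definition}

We use the fact that Reed--Solomon codes of length $q$ over $\mathbb F_q$ can be encoded, and decoded up to half their distance, by circuits of size $q\polylog q$; see~\cite{Spielman}.

\begin{lemma}[Operations on batches]
\label{lem:ops}
Noisy circuits can perform the following operations. The failure probability is at most $q^{-q}\polylog q$ in (a)--(c) and $q^{-\Omega(q)}$ in (d).
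\begin{enumerate}
\item[(a)] From two good batches, produce a good batch holding their entrywise NAND, with $\polylog q$ gates per lane.
\item[(b)] From $k^2$ wires, produce a good batch holding their values, with $q\polylog q$ gates per lane.
\item[(c)] From $k^2$ wires, produce a good batch holding \emph{some} array, with $\polylog q$ gates per lane. With probability at least $1-q^{-60}$, this array consists of the values of the wires.
\item[(d)] From a good batch, produce for each entry a set of gates whose majority is that entry, with $q\polylog q$ gates per lane.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a)--(c), assume that at most $q/32$ processors fail in each round. Let $\lambda_u$ be the Lagrange polynomials of the $k$ index points.

(a) Put $p_u=1+f_uf'_u$ and $F(j,i)=\sum_u\lambda_u(j)p_u(i)$. In the first round, processor $i$ reads position $i$ of both batches and computes $F(j,i)$ for all $j$. In the second round, processor $j$ reads $(F(j,i))_i$. This is a codeword of degree less than $q/2$ with at most $5q/32<q/4$ errors. The processor decodes it and outputs $F(j,v)$ at each index point $v$.

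As a function of $j$, $F(j,v)$ has degree less than $k$, and $F(u,v)=p_u(v)$. The result is therefore a good batch holding the transpose of the desired array. Two more rounds transpose it back. The same construction multiplies arrays with arbitrary entries in $\mathbb F_q$.

(b) Processor $i$ reads all the wires and computes position $i$.

(c) A single processor encodes the entire array and outputs symbols $y_u(i)$. Three rounds follow. In the first, processor $i$ computes $\sum_u\lambda_u(j)y_u(i)$ for all $j$. In the second, processor $j$ raises a flag if the $q$ values addressed to it do not form a codeword of degree less than $k$. In the third, processor $i$ reads all flags. It outputs $(y_u(i))_u$ if none is raised, and zeros otherwise.

If a flag is raised, the result is close to the zero batch. Otherwise, let $\mathcal H$ be the set of processors that did not fail in the first round. For each of the at least $k$ sound processors $j$ of the second round, $\sum_u\lambda_u(j)y_u(\cdot)$ agrees on $\mathcal H$ with a codeword. Any $k$ rows of the matrix $(\lambda_u(j))$ are linearly independent, so every $y_u(\cdot)$ agrees on $\mathcal H$ with a codeword.

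In both cases the result is within $q/16$ positions of the encoding of an array over $\mathbb F_q$. Raising the entries to the power $q-1$, by $O(\log q)$ multiplications, makes the array binary. With probability at least $1-q^{-60}$ no processor fails at all, and the array is then the input.

(d) Each of $q$ processors decodes the entire batch. For each entry, take the union of their $q$ output bundles. Fewer than $\gamma_0q$ processors fail, except with probability $2^qq^{-64\gamma_0q}$. Fewer than half of the wires in each union are then wrong.
\end{proof}

By (a), a reliable circuit can be evaluated in all lanes at once, at a cost of $\polylog q$ noisy gates per gate and lane.

\subsection{Counting Without Losing the Error Exponent}
Reading a digit at the optimal exponent requires the number of ones among many noisy copies. Operation (b) is too costly for those copies, and (c) is too unreliable. We instead pass the counts through batches of increasing length. Operation (c) ensures that a failure in a short batch changes only a small part of the count.

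\begin{lemma}[Counting]
\label{lem:count}
Fix $\lambda,\gamma>0$. For every sufficiently large power of two $q$, there are integers $g\in(q^{1/4},q^{1/2}]$ and $\Gamma\le q^2$ and a noisy circuit with the following properties. It takes $\Gamma$ groups of $g$ wires in each lane. Its outputs are $q$-batches that store, for each group, an estimate in $[0,2g)$ of its number of ones. For every input:
\begin{enumerate}
\item[(i)] each output batch is good except with probability $q^{-q/2}$;
\item[(ii)] each estimate has an absolute error $e$ with $\E\,2^{\lambda e}\le2^{\gamma g}$, where $e$ is defined as zero if one of the estimate's batches is not good.
\end{enumerate}
The circuit has at most $c$ gates per input wire, with $c$ independent of $q$. If $K$ exceeds a constant depending only on $\delta,\lambda,\gamma$, one may take $c=\gamma$.
\end{lemma}

\begin{proof}
Choose a large power of two $g_0$, depending on $\delta,\lambda,\gamma$, and set $g_s=g_{s-1}^2$. We construct the circuit for $g_s^2\le q<g_s^4$, with $g=g_s$, by induction on $s$.

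\emph{(A counter with short batches)}
First build a circuit that stores estimates for groups of $g$ wires in $g$-batches. If $s=0$, take one group per lane. Each of $g$ processors reads all the wires and computes its position of the batches encoding the exact counts.

If $s>0$, divide each group into $g_{s-1}$ subgroups of size $g_{s-1}$. Use $g_{s-1}$ disjoint copies of the circuit already constructed for batch length $g$, one for each subgroup index. Add their estimates by Lemma~\ref{lem:ops}(a), and clip the sum to $[0,g]$.

In either case the counter handles at most $g^4$ groups in total, which gives $\Gamma\le q^2$.

\emph{(Transfer to long batches)}
Take $(q/4)^2$ copies of this counter, one for each lane of a $q$-batch. For every output wire of the counter, load its values in all copies by a separate use of Lemma~\ref{lem:ops}(c). Then, by Lemma~\ref{lem:ops}(a), take the majority of each bundle and decode each short register. Each output batch depends on $q^{O(1)}$ operations, and operation (c) accepts arbitrary wire values. This proves (i).

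\emph{(Error bound)}
Fix a group. Its estimate equals the exact count if $s=0$, and the clipped sum of its subgroup estimates if $s>0$, unless one of the following occurs.
\begin{itemize}
\item A $g$-batch or an operation on $g$-batches on which it depends fails. This has probability at most $g^{O(1)}g^{-g/2}$.
\item Loading changes more than $g/16$ symbols in one of its $1+\log g$ short registers. Distinct symbols use disjoint loading circuits, and each is changed with probability at most $q^{-59}$. So this has probability at most $(1+\log g)2^gq^{-59g/16}$.
\item An operation on $q$-batches on which it depends fails. This has probability at most $q^{-q/2}$.
\end{itemize}
These probabilities sum to at most $g^{-g/3}$. Always $e\le2g$, and $2^{2\lambda g}g^{-g/3}\le1$ when $g_0$ is large.

Let $\mu_s$ be the supremum of $\E\,2^{\lambda e}$ at stage $s$. The subgroup errors are independent, so
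\[
\mu_0\le2,\qquad\mu_s\le\mu_{s-1}^{g_{s-1}}+1\le2\mu_{s-1}^{g_{s-1}}.
\]
Thus $(\log\mu_s)/g_s\le\sum_{r\le s}1/g_r\le2/g_0\le\gamma$, which proves (ii).

\emph{(Size)}
At stage $s$, addition and transfer cost $\sqrt{g_s}\polylog g_s$ gates per group of $g_s$ wires. Summed over all stages, this is at most $\gamma/2$ per input wire when $g_0$ is large. The initial counter costs a constant per wire.

If $K\ge g_0^3$, every output wire of the initial counter can instead be a single gate that reads all of that counter's inputs. Such a gate errs with probability $\delta$, so bundles of size $O(\log g_0)$ still give the required reliability. The initial cost is then $(\polylog g_0)/g_0\le\gamma/2$ per wire.
\end{proof}

\subsection{Reading Inputs at the Bhattacharyya Exponent}
Let $K'$ be the largest odd integer not exceeding $K$, and put $a=(K')^2$. Let $q$ be the power of two in $[L,2L)$. Fix $0<\gamma<B_\delta$, and take $g,\Gamma,c$ from Lemma~\ref{lem:count} with $\lambda=\log((1-\delta)/\delta)$.

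\begin{lemma}[Reading]
\label{lem:read}
For $0\le x\le2L$, there is a noisy circuit that takes $a\Gamma$ bits in each lane and uses
\[
\frac{(1+c)\,x}{(K'-1)(B_\delta-\gamma)}+\tO(L^{3/4})
\]
gates per bit, with the following property. There are estimates of the bits, determined by the inputs and the circuit's noise, each wrong with probability at most $2^{a-x}$ for every input. Except with negligible probability, the outputs are good $q$-batches holding these estimates.
\end{lemma}

\begin{proof}
Divide the bits of each lane into $\Gamma$ words of length $a$. For each of the $a^{K'}$ ordered $K'$-tuples of positions in a word, repetitions allowed, use $r$ noisy gates to compute the parity of that tuple. This takes $G=ra^{K'-1}$ gates per bit.

If two words differ in $i\ge1$ places, the fraction of parities on which they differ is
\[
\frac{1-(1-2i/a)^{K'}}2\ge\frac{1-(1-2/a)^{K'}}2\ge\frac{K'-1}a.
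\]
The first inequality uses that $K'$ is odd. The two words therefore differ on a set $\Phi$ of at least $(K'-1)G$ gates.

Take $r$ to be a multiple of $g$, and divide the $r$ gates for each parity into groups of size $g$. Count the groups by Lemma~\ref{lem:count}, using a separate copy of its circuit for each group of a given word. For the analysis, replace an estimate by the true count if its batches are not good. This changes nothing except with negligible probability. By Lemma~\ref{lem:ops}(a), select the word with the fewest estimated disagreements. This step costs $\tO(1+G/g)$ gates per bit.

A wrong word can be selected only if the number $f$ of flipped gates in $\Phi$, plus the counting errors of the groups in $\Phi$, is at least $|\Phi|/2$. Given the parity outputs, those counting errors are independent. Also,
\[
\E\,2^{\lambda(f-|\Phi|/2)}=\big(2\sqrt{\delta(1-\delta)}\big)^{|\Phi|}.
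\]
Markov's inequality bounds the probability of this selection by $2^{-(B_\delta-\gamma)|\Phi|}$.

Choose the least positive multiple $r$ of $g$ for which $(B_\delta-\gamma)(K'-1)G\ge x$. Rounding adds $O(\sqrt L)$ to $G$. A union bound over the $2^a$ words completes the proof.
\end{proof}

\section{Achievability Under the Noisy-Logic Closure}
\label{sec:ach}

\begin{theorem}[Achievability with every gate noisy]
\label{thm:ach}
Let $K\ge3$ and $0<\delta<\delta_K$. The following bounds hold as $\Delta\to0$, with blocklength polynomial in $1/\Delta$.
\begin{enumerate}
\item[(a)] In model (F), $m^\star(\Delta)\le\log(1/\Delta)\,(\log\log(1/\Delta))^{O(1)}$.
\item[(b)] In model (G), $m^\star(\Delta)\le(\alpha(K,\delta)+o(1))\,n\log^2(1/\Delta)$ for a finite $\alpha(K,\delta)$. For each fixed $\delta\in(0,\frac12)$, we may take $4KB_\delta\,\alpha(K,\delta)\to1$ as $K\to\infty$.
\item[(c)] In model (G) with reliable gates, $\log^{3/2}(1/\Delta)\,(\log\log(1/\Delta))^{O(1)}$ gates per sample suffice.
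\end{enumerate}
\end{theorem}

\begin{proof}
We construct a scheme with distortion at most $D^\star+\eL$. It runs $a\Gamma k^2=L^{O(1)}$ independent copies of one code, called \emph{tracks}, with $a\Gamma$ tracks in each lane. For now, the encoder and receiver share random bits.

\emph{(Labels and metrics)}
Put $r_0=n\Cch-2^{-L}L^{c_0}$, where the constant $c_0$ is chosen below.

In model (F), the source pair $(A,R)$ is $(\hat X,Y)$ under an optimal test channel at rate $r_0$. The channel pair consists of a capacity-achieving input and its output. Tables of constant length give metrics of cost $O(L)$ and mismatch $\eL$, after the smoothing \eqref{eq:smooth} in Appendix~\ref{app:gauss}.

In model (G), use Lemma~\ref{lem:gauss} twice. For the source, take $\tau=\sigma^22^{-2r_0}$ and $v=\sigma^2-\tau$, so that $R$ has the law of $\tilde X$ up to negligible total variation. The reproduction is $s(A)$. For the channel, take $\tau=1$ and $v=(1-2^{-L})\rho$.

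\emph{(Remote source coding)}
Each track compresses one frame of $N^2$ samples. In each block, draw $U_\cF$ uniformly from the shared bits. The encoder samples $A^N$ from its conditional law given $U_\cF$ and the observed block. By \eqref{eq:unif}, labels and observations have their ideal i.i.d.\ law up to negligible total variation.

The description consists of every block's $U_\cM$ and the string $\Xi$ from the observation-free part of Lemma~\ref{lem:robust}. By \eqref{eq:sizes}, it has at most $N^2(r_0+\eL)$ bits. From it the receiver recovers the reproductions with negligible error probability.

\emph{(Physical channel coding)}
Each track uses $n$ channel frames. Their coordinates $U_\cM$ have room for $N^2(n\Cch-\eL)$ bits. The constants in these $\eL$ terms do not depend on $c_0$, so the description fits if $c_0$ is large enough.

Pad the description, add a uniform shared mask, and place the result in these coordinates. Draw $U_\cF$ from the shared bits. Sample the labels conditionally on $U_{\cF\cup\cM}$, and then sample the channel inputs conditionally on the labels. By \eqref{eq:unif}, the labels, inputs, and outputs of all channel frames in all tracks have their ideal independent laws, up to negligible total variation. We analyze decoding under these laws.

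Each channel frame also has its own string $\Xi$ from Lemma~\ref{lem:robust}. Send every bit of it by $L^2$ repetitions of one of two distinguishable inputs, taken to be $\pm\sqrt\rho$ in model (G). A threshold test on output counts, or on signs, recovers it with negligible error probability. This takes $\eL N^2$ extra channel uses. To maintain $n$ uses per sample, append $\eL N^2$ source samples and reproduce them by a constant. The distortion rises by $\eL$.

In model (G), the encoder sends zeros if the total energy would exceed $nT\rho$. The inputs are uniformly sub-Gaussian and $N\ge4^L$, so Bernstein's inequality makes this event negligible.

\emph{(Reading the channel outputs)}
In model (F), load the output labels by Lemma~\ref{lem:ops}(b). Do the same for the signs of the repeated symbols in model (G).

For the other Gaussian outputs, read the digits $-J\le j\le\lfloor L/2\rfloor$ by Lemma~\ref{lem:read}, with $x=L-2j$. One reading circuit handles one digit of one time position across all tracks. Let $\hat R$ be the two's-complement number formed from the estimated digits. Digit $j$ has weight of magnitude $2^{-j}$ and error probability at most $2^a4^j2^{-L}$. Truncation contributes $O(2^{-L})$ to the squared error, and the event $|R|\ge2^J$ contributes a negligible amount. By Cauchy--Schwarz over the $O(L)$ digits,
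\[
\E(R-\hat R)^2\le\eL.
\]
Lemma~\ref{lem:gauss}(ii) now gives \eqref{eq:mismatch} with $O=\hat R$.

Fix a track. The other tracks are independent of it, and distinct time positions use disjoint copies of the same reading circuits. Its observations are therefore generated from its channel outputs by one kernel, used independently for each block. This kernel may depend on the track, but there are only $L^{O(1)}$ tracks. Lemma~\ref{lem:robust} thus gives a single decoding circuit for all of them.

\emph{(Noisy implementation and distortion)}
Evaluate the channel decoders and source decoders in all lanes by Lemma~\ref{lem:ops}(a). Load the shared bits and the auxiliary bits of Lemma~\ref{lem:robust} by (b), and output the reproductions by (d). There are $2^{O(L)}$ operations, each with negligible failure probability.

Thus, except with negligible probability, the receiver outputs the reproductions chosen by the encoder. In model (F) the distortion measure is bounded. In model (G) we have $|\hat X_t|\le2L$, and $X_t$ has a finite fourth moment. In both cases all exceptional events add negligible distortion. By \eqref{eq:slope}, $D\le D^\star+\eL$.

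Some realization of the shared and auxiliary bits does at least as well as their average. Fix it, so that these bits become constants of the circuit. The power constraint holds for every realization.

\emph{(Gate count)}
The reliable decoders use $\tO(L)$ gates per sample in model (F) and $\tO(L^{3/2})$ in model (G). With $\hat R$ taken to be the truncated channel output, the latter proves (c).

Operation (a) multiplies these counts by $\tO(1)$. Operations (b) and (d) are applied to $\tO(1)$ bits per sample and cost $\tO(L)$. This proves (a).

In model (G), the exponents sum to $\sum_j(L-2j)=L^2/4+O(L\log L)$. Reading therefore costs
\[
\frac{(1+c)\,nL^2}{4(K'-1)(B_\delta-\gamma)}+\tO(L^{7/4})
\]
gates per sample, which dominates the other terms. For any $\gamma$, we may take $c=\gamma$ once $K$ is large. Letting $\gamma\to0$ slowly as $K\to\infty$ proves (b).

Finally, $\eL\le\Delta$ for some $L=\log(1/\Delta)+O(\log\log(1/\Delta))$, and $T=2^{O(L)}$.
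\end{proof}

\begin{corollary}[Matched laws]
\label{cor:main}
For $K\ge3$ and $0<\delta<\delta_K$,
\[
m^\star(\Delta)=\Theta\big(\log^2(1/\Delta)\big)\ \text{ in model (G)},
\qquad
m^\star(\Delta)=\log^{1+o(1)}(1/\Delta)\ \text{ in model (F)}.
\]
In model (G), for every $0<\delta<\frac12$,
\[
\boxed{\;
\lim_{K\to\infty}\liminf_{\Delta\to0}\frac{K\,m^\star(\Delta)}{\log^2(1/\Delta)}
=\lim_{K\to\infty}\limsup_{\Delta\to0}\frac{K\,m^\star(\Delta)}{\log^2(1/\Delta)}
=\frac{n}{4B_\delta}.\;}
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:convF}, \ref{thm:convG}, and~\ref{thm:ach}, and use $\delta_K\to\frac12$.
\end{proof}

\begin{discussion}{Consequence for hard separation}
The receiver above first decodes a digital message and then computes the estimates from that message alone. It is hard-separated in the sense of~\cite{LMT}. In model (G), its task stage uses only a fraction $\tO(L^{-1/2})$ of the gates. The equal split that is optimal under protected support in~\cite{LMT} is therefore not the right allocation near the Shannon limit. Almost the whole budget belongs at the channel interface.
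\end{discussion}

\section{Examples}
\label{sec:ex}

\subsection{Binary Discrete Example}
Let $X=Y$ be a uniform bit under Hamming distortion, and let the channel be $\mathrm{BSC}(p)$ with $0<p<\frac12$. For $n=1$, uncoded transmission attains $D^\star=p$ with reliable hardware. Copying each received bit into $O(\log(1/\Delta))$ noisy gates gives distortion $p+\Delta$, so the order of Theorem~\ref{thm:convF} is exact in this case. For $n=2$ and $2(1-h_2(p))<1$, simple repetition falls short of $D^\star$. Theorem~\ref{thm:ach} shows that, for $\delta<\delta_K$, coding then raises the cost by at most a power of $\log\log(1/\Delta)$.

\subsection{Scalar Gaussian Benchmark}
Take the parameters used in~\cite{LMT}: unit source and observation-noise variances, $\rho=15$, $n=1$, and flip probability $0.1$. Then $D^\star=17/32$, and \eqref{eq:old} permits this distortion as soon as $m\ge3.77$. Let $K=3$, so that $\delta<\delta_3$ and $B_\delta\approx0.737$. As $m\to\infty$, the optimal distortion is $17/32+2^{-\Theta(\sqrt m)}$. By Theorem~\ref{thm:convG}, the excess is at least $2^{-2.98\sqrt m}$ for all large $m$.

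\section{Conclusion}
Below the majority-formula threshold, a receiver with no reliable gates can approach the Shannon limit exponentially fast in a power of its gate budget, given a majority readout. It cannot reach that limit with any finite budget. For Gaussian samples presented in binary, the required budget is quadratic in $\log(1/\Delta)$ and is dominated by reading the digits. For large fan-in, its constant is set by the Bhattacharyya exponent of a gate.

We have not determined the constant at a fixed small fan-in, removed the iterated logarithms for general finite alphabets, or matched the converses above $\delta_K$. A transmitter that is also built from noisy gates is a further open case.

\appendices

\section{Speed of Polarization}
\label{app:polar}
We prove \eqref{eq:speed} by the two-phase method used in~\cite{ATrate,GX,WD}. By a union bound, it suffices to treat one choice of side information.

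If a node has parameter $Z$, its second child has parameter $Z^2$, and its first child has a parameter in $[Z\sqrt{2-Z^2},\,2Z-Z^2]$~\cite{Arikan,KU}. These facts about channels apply because a bit $V$ with side information $W$ is equivalent to the symmetric channel $x\mapsto(x\oplus V,W)$.

Put $y=Z^2$. Passing to the two children multiplies $y(1-y)$ by at most
\[
f_1=(2-Z)^2(1-y)\qquad\text{and}\qquad f_2=y(1+y),
\]
respectively. Both factors are at most $4$. Moreover,
\[
f_1f_2=(2Z-Z^2)^2(1-Z^4)\le\tfrac78,
\]
as one sees by treating $Z\le0.6$ and $Z\ge0.6$ separately. By convexity in $\log f_1$, for a small absolute constant $\theta>0$,
\[
\tfrac12(f_1^\theta+f_2^\theta)\le\tfrac12\big(4^\theta+(7/32)^\theta\big)<1.
\]
So the mean of $(y(1-y))^\theta$ decays geometrically along a random path. By Markov's inequality there is $c'\in(0,1)$ such that, at depth $s_1$, we have $\min\{y,1-y\}\le2^{1-c's_1}$ except with probability $2^{-c's_1}$.

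For large $s$, put $s_2=\lfloor c's/8\rfloor$ and $s_1=s-s_2$. Let $u$ be whichever of $y$ and $1-y$ is smaller at depth $s_1$, and follow it for the remaining $s_2$ steps. One child replaces $u$ by at most $u^2$, and the other by at most $4u$.

After $i$ of these steps, consider $4^{s_2-i}u$. Outside the exceptional event it starts at most $\frac12$. It never increases, and with probability $\frac12$ at each step it falls to at most its square. Except with probability $e^{-s_2/8}$, there are at least $s_2/4$ such steps, and the final value of $u$ is then at most $2^{-2^{s_2/4}}$. This is at most $2^{-L^2}$ when $s\ge c\log L$ for a large absolute constant $c$. The total exceptional probability is $2^{-\Omega(s)}$, which proves \eqref{eq:speed}.

\section{Proof of Lemma~\ref{lem:gauss}}
\label{app:gauss}
Let $\phi_\nu$ be the $\mathcal N(0,\nu)$ density. Poisson summation gives
\begin{equation}
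t\sum_{s\in s_0+t\mathbb Z}\phi_\nu(s-u)=\sum_{i\in\mathbb Z}e^{-2\pi^2i^2\nu/t^2}\cos\frac{2\pi i(u-s_0)}t.
\label{eq:poisson}
\end{equation}
Given $R=r$, the probabilities of $S$ are proportional to $\phi_\nu(s-u)$, where $\nu=v\tau/(v+\tau)$ and $u=vr/(v+\tau)$.

\emph{(i)} The density of $R$ is
\[
\phi_{v+\tau}(r)\,\frac{\sum_{s\in\eta\mathbb Z}\phi_\nu(s-u)}{\sum_{s\in\eta\mathbb Z}\phi_v(s)}.
\]
Since $\eta\le1/L$, equation \eqref{eq:poisson} shows that the ratio is $1\pm e^{-\Omega(L^2)}$. This gives $\E R^2=v+\tau$ and $I(S;R)=\frac12\log(1+v/\tau)$ up to negligible errors. By Gaussian tail bounds, $\E(S-s(A))^2$ and $H(S|A)$ are negligible. The remaining claims follow.

\emph{(ii)} The posterior laws of $S$ form an exponential family with parameter $r/\tau$. Their variances are bounded uniformly in $r$ and $L$, because they are Gaussians of bounded width restricted to a lattice of spacing at most one. Hence the divergence between the posteriors at $r$ and $\hat r$ is $O((r-\hat r)^2)$. By data processing, the same holds for $A$.

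Fixing the first $i$ bits of $A$ restricts $S$ to a coset of $t\mathbb Z$, with $t=2^i\eta$. The conditional probability $p$ of the next bit is a Gaussian sum over a coset of $2t\mathbb Z$, divided by the sum over the coset of $t\mathbb Z$.

If $t\ge1$, divide all terms by the largest one. The denominator is then at least one, and the $O(\sqrt L)$ terms nearest to $u$ give both sums to accuracy $2^{-2L}$. If $t<1$, use \eqref{eq:poisson}. Again $O(\sqrt L)$ terms suffice, and the denominator multiplied by $t$ is bounded below by a positive constant.

Each term costs $\tO(L)$ gates. So $\tO(L^{3/2})$ gates compute an $O(L)$-digit number $\tilde p\in[0,1]$ with $|\tilde p-p|\le2^{-L-2}$. Let the metric assign to this bit the probability
\begin{equation}
(1-2^{-L})\,\tilde p+2^{-L-1}.
\label{eq:smooth}
\end{equation}
Both bit values then receive a positive probability that is at least $1-2^{-L}$ times the true one. Therefore
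\[
Q(a|\hat r)\ge(1-2^{-L})^b\,P_{A|R}(a|\hat r),
\]
which adds at most $2b\,2^{-L}$ to the divergence. The metric without observations is obtained in the same way, with $u=0$ and $\nu=v$. \qed

\end{document}
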